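# A Sharp Deletion Threshold For The Least Squares Landscape Of Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Trimming algorithms for robust phase retrieval minimize the least squares loss over subsets that are selected after the data have been seen. We ask how many *uncorrupted* measurements must be deleted before this loss acquires a spurious local minimum. For $n\gtrsim d\log d$ real Gaussian measurements, the answer is an explicit fraction, about $11.7\%$. Below it, every subset has a benign landscape. Above it, deletions can plant a local minimum near any prescribed direction orthogonal to the signal. We also determine how much overparametrization helps: at large search rank $p$, the critical retained fraction is asymptotic to $\sqrt{12/(\pi e p)}$. As an application, local search implements the nonconvex oracle of Barik, Krishna and Tan under their strong corruption model, and their iteration recovers the signal exactly at a constant corruption proportion.

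## 1 Introduction

In real phase retrieval, a signal $\theta^*\in\mathbb R^d$ is observed through
$$y_i=\langle x_i,\theta^*\rangle^2,\qquad i\in[n].$$
Throughout, $d\ge2$, the signal is a fixed unit vector, and the $x_i$ are independent standard Gaussian vectors. The error of an estimate is $\operatorname{dist}(\theta,\theta^*)=\min_\pm\|\theta\pm\theta^*\|$.

To handle $k$ corrupted responses, Barik et al. (2024) introduced ALT-MIN-PHASE. It repeatedly selects a set $U$ of $n-2k$ measurements with small residuals and passes it to LSQ-PHASE-ORACLE, which minimizes the least squares loss on $U$. They implement the oracle by gradient descent, because the loss has a benign landscape under Gaussian design.

The covariates indexed by a data-dependent set are no longer Gaussian, however. Selection could damage the landscape even if every selected response is correct. We determine when it can. Our contributions are as follows.

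- We find the exact retained fraction $\alpha_\star\approx0.883$ above which all subsets have a benign landscape and below which some subset has a spurious local minimum (Theorem 1).
- For the loss with search rank $p$, we show that the critical retained fraction is $(1+o(1))\sqrt{12/(\pi ep)}$ as $p\to\infty$ (Theorem 2).
- We prove that ALT-MIN-PHASE, with any second-order local solver as its oracle, converges linearly to $\pm\theta^*$ under a constant proportion of fully adaptive corruptions (Theorem 3). This settles the two questions that close Barik et al. (2024).

## 2 Landscapes Of The Phase Retrieval Problem

**Complete Measurements.** Sun et al. (2018) proved that the least squares landscape is benign when $n\gtrsim d\log^3d$, and Cai et al. (2022) reduced this to $d\log d$. Below that order, convexity near the signal fails (Liu et al., 2023). McRae (2025) gave deterministic sufficient conditions and showed that a larger search rank compensates for a worse conditioned design. For rank-one matrix sensing, R. Zhang et al. (2019) found the sharp restricted isometry constant. Phase retrieval does not satisfy restricted isometry at nearly linear sample size.

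**Adversarial Measurements.** Cheng and Ge (2018) showed that revealing additional correct entries can create spurious local minima in matrix completion. Gao and Cheng (2023) studied the analogous model for matrix sensing. The idea that correct but adversarially selected data can spoil a landscape comes from this line of work. Huang et al. (2023) found sharp corruption thresholds, $0.1185$ and $0.2043$, for the global minimizers of two $\ell_1$ losses. Deletions behave differently, since any $2d-1$ Gaussian measurements still determine $\pm\theta^*$ (Balan et al., 2006).

To our knowledge, the deletion threshold of the phase retrieval landscape has not been studied before.

## 3 Phase Retrieval With Deletions

Write $P_U[\varphi]=\frac1n\sum_{i\in U}\varphi(x_i)$ and $P_n=P_{[n]}$. For a search variable $\Theta\in\mathbb R^{d\times p}$, set
$$a(x)=\Theta^\top x,\qquad b(x)=\langle x,\theta^*\rangle,\qquad r=\|a\|^2-b^2,\qquad f_U(\Theta)=\tfrac14P_U[r^2].$$
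The usual loss has $p=1$, and then we write $\theta$ for $\Theta$. In a direction $D$, with $h(x)=D^\top x$,
$$\langle\nabla f_U,D\rangle=P_U[r\,a\cdot h],\qquad \nabla^2f_U[D,D]=P_U\big[r\|h\|^2+2(a\cdot h)^2\big].\tag{1}$$

**Definition 1 (Benign Landscape).** A *$\gamma$-second-order point* of a function has gradient norm at most $\gamma$ and Hessian at least $-\gamma I$. For $\gamma=0$ we call it a *second-order point*. The loss $f_U$ is *benign* if all its second-order points satisfy $\Theta\Theta^\top=\theta^*\theta^{*\top}$. A local minimum is *spurious* if its loss is positive.

**Problem 1 (Deletion Threshold).** An adversary who knows $\theta^*$ and all the $x_i$ retains a set $U$ with $|U|\ge\alpha n$ and changes no response. For which $\alpha$ must $f_U$ be benign?

## 4 Main Theoretical Results

Let $g,z$ be independent standard normal variables, and put
$$Q(g,z)=g^4+z^4-2\sqrt3\,g^2z^2.$$
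The function $t\mapsto\mathbb E[Q\,1\{Q\le t\}]$ is continuous and strictly increasing on $[0,\infty)$. It is negative at $0$ and tends to $6-2\sqrt3>0$. Let $t_\star$ be its zero, and define
$$\alpha_\star=\mathbb P[Q\le t_\star].$$

**Theorem 1.** *Let $p=1$ and $\alpha\in(0,1)$. There are $C,c>0$, depending only on $\alpha$, with the following properties.*

*(a) Let $\alpha>\alpha_\star$ and $n\ge Cd\log d$. With probability at least $1-C/n$, the loss $f_U$ is benign for every $U$ with $|U|\ge\alpha n$. Moreover, for every such $U$ and every symmetric $E$ with $\|E\|\le c$, the function*
$$F(\theta)=f_U(\theta)-\tfrac12\theta^\top E\theta$$
*has exactly two second-order points, which are its global minimizers. For $\gamma\le c$, its $\gamma$-second-order points satisfy*
$$\operatorname{dist}(\theta,\theta^*)\le C(\|E\theta^*\|+\gamma).$$

*(b) Let $\alpha<\alpha_\star$ and $n\ge Cd$, and fix a unit vector $w\perp\theta^*$. With probability at least $1-C/n$, there is a set $U$ with $|U|\ge\alpha n$ for which $f_U$ has a strict spurious local minimum $\tilde\theta$ with $\operatorname{dist}(\tilde\theta,\theta^*)\ge1$. Gradient flow converges to $\tilde\theta$ from every point within distance $c$ of $\{\sigma w:1/4\le\sigma\le4\}$.*

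We make three remarks.

1. Put $q(\phi)=1-\frac{1+\sqrt3}2\sin^2\phi$ and $\chi=\frac12\sqrt{t_\star/q}$. Polar coordinates give
$$\frac8\pi\int q(\chi^2+2\chi+2)e^{-\chi}d\phi=6-2\sqrt3,\qquad 1-\alpha_\star=\frac2\pi\int e^{-\chi}d\phi,$$
with both integrals over $\{\phi\in[0,\pi/2]:q>0\}$. Quadrature yields $t_\star\approx6.62$ and $1-\alpha_\star\approx0.117$. The proofs do not use these numerical values.
2. A local minimum of the trimmed loss $\min_{|U|=m}f_U$ is a local minimum of some $f_U$. On clean data, the trimmed loss therefore has no spurious local minimum when $m/n\ge\alpha>\alpha_\star$.
3. In high dimension, a random starting point is nearly orthogonal to $\theta^*$. By part (b), an adversary who knows that point can trap the flow. We make no such claim for a starting point drawn after $U$ is chosen.

A larger search rank tolerates many more deletions. Define
$$\alpha_p=\sqrt{\frac{12}{\pi e\,p}}.$$

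**Theorem 2.** *For each $\nu\in(0,1)$ and all sufficiently large $p$, there is $C=C(p,\nu)$ such that the following hold with probability at least $1-C/n$ whenever $d>p$ and $n\ge Cd\log d$.*

*(a) The rank-$p$ loss $f_U$ is benign for every $U$ with $|U|\ge(1+\nu)\alpha_pn$.*

*(b) It has a spurious local minimum for some $U$ with $|U|\ge(1-\nu)\alpha_pn$.*

Thus, as $\alpha\to0$, the rank beyond which all subsets of size $\alpha n$ are benign is asymptotic to $12/(\pi e\alpha^2)$. The proof is in Appendix C.

## 5 Proof Sketch Of Theorem 1

The proof rests on three lemmas, and Appendix A gives it in full. Let $\mathcal N_j$ denote the standard Gaussian measure on $\mathbb R^j$, and let $K=3+2\sqrt3$.

### 5.1 From Second-Order Points To Nearly Disjoint Forms

Let $m_j=P_U[a^jb^{4-j}]$. At a stationary point, (1) gives $m_4=m_2$ and $m_3=m_1$. When $n\ll d^2$, a few measurements can carry a constant share of $m_4$. Only the inequality $m_4\le m_2$ survives a passage to the limit, and the first lemma assumes no more.

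**Lemma 1.** *Let $\mu$ be a finite measure, let $a,b\in L^4(\mu)$, and put $m_j=\int a^jb^{4-j}d\mu$. Suppose that*
$$m_0>0,\qquad m_4\le m_2,\qquad m_3=m_1,\qquad\begin{pmatrix}2m_2&2m_1\\2m_1&3m_2-m_0\end{pmatrix}\succeq0.$$
*Then, for some $\ell>0$, the functions $u=b+\sqrt\ell\,a$ and $v=b-\sqrt\ell\,a$ satisfy*
$$K\int u^2v^2d\mu\le\Big(\int u^4d\mu\int v^4d\mu\Big)^{1/2}.\tag{2}$$

Inequality (2) says that $u$ and $v$ have little overlap. Nearly disjoint pairs are known to be the obstruction to stability in real phase retrieval (Freeman et al., 2024). Here a quantitative version governs the landscape.

### 5.2 The Cost Of Making Two Forms Nearly Disjoint

In the limit, a retained subset becomes a measure dominated by the Gaussian. A rearrangement along hyperbolas shows that orthogonal forms are the cheapest to separate.

**Lemma 2.** *If $0\le\mu\le\mathcal N_2$ has total mass greater than $\alpha_\star$, then no two nonzero linear forms satisfy (2).*

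Together, the lemmas force $u=0$ or $v=0$, which gives $a=\pm b$. Strong convexity near $\pm\theta^*$ then completes part (a).

### 5.3 Planting A Local Minimum

The converse construction works at every rank. Let $W\subset\mathbb R^p\times\mathbb R$ be a bounded Borel set of points $(g,z)$, with membership depending only on $\|g\|$ and $|z|$. Write $\mathbb E_W$ for integration over $W$ against $\mathcal N_{p+1}$.

**Lemma 3.** *Suppose that, for some $s>0$, the functions $A=s^2\|g\|^2$ and $B=z^2$ satisfy*
$$\mathbb E_WA^2=\mathbb E_WAB,\qquad(1+\tfrac2p)\mathbb E_WAB>\mathbb E_WB^2,\qquad(1+\tfrac2p)\mathbb E_WA>\mathbb E_WB.\tag{3}$$
*Fix $\alpha<\mathcal N_{p+1}(W)$ and orthonormal vectors $w_1,\dots,w_p\perp\theta^*$. Set*
$$\Theta_0=s[w_1,\dots,w_p],\qquad U=\{i:(\Theta_0^\top x_i/s,\ b(x_i))\in W\}.$$
*There are $\rho\in(0,1/4]$ and $C$, independent of $d$, such that the following hold with probability at least $1-C/n$ when $n\ge Cd$. We have $|U|\ge\alpha n$, and $f_U$ has a spurious local minimum within Frobenius distance $\rho/4$ of $\Theta_0$. If $p=1$, then $f_U$ is strongly convex on the ball of radius $\rho$ around $\Theta_0$.*

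For part (b), we take $W$ to be a truncated sublevel set of $Q$.

## 6 Constructing LSQ-PHASE-ORACLE

Now let $y_i=\langle x_i,\theta^*\rangle^2+\eta_i$, where $\eta$ has at most $k$ nonzero entries and may depend on all the data. ALT-MIN-PHASE first discards the negative responses and then the largest ones, leaving a set $\tilde S$ of size $n-k$. Starting from $\theta^1=0$, it repeats two steps.

1. Let $U^t$ consist of the $n-2k$ indices in $\tilde S$ with the smallest $|y_i-\langle x_i,\theta^t\rangle^2|$.
2. Obtain $\theta^{t+1}$ by minimizing $F_t(\theta)=\frac1{4n}\sum_{i\in U^t}(\langle x_i,\theta\rangle^2-y_i)^2$.

We omit the early stopping rule, and in step 2 we accept any $\gamma$-second-order point of $F_t$. Standard local methods compute such points (Nesterov and Polyak, 2006).

**Theorem 3.** *There are absolute constants $C,c>0$ such that, if $n\ge Cd\log d$, the following holds with probability at least $1-C/n$. For all $k\le cn$, all $k$-sparse $\eta$, all $\gamma\le c$ and all $t\ge1$,*
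$$\operatorname{dist}(\theta^{t+1},\theta^*)\le\tfrac12\operatorname{dist}(\theta^t,\theta^*)+C\gamma.$$
*If $\gamma=0$, then every $\theta^{t+1}$ is a global minimizer of $F_t$, and $\theta^t=\pm\theta^*$ for all sufficiently large $t$.*

The guarantee of Barik et al. (2024) has error $\tilde O(\sqrt{k/n})$ and requires $k/n\to0$. Their oracle also requires corruptions independent of the covariates. Theorem 3 removes these restrictions.

Their Proposition 1 asserts that exact recovery with high probability is impossible at constant $k/n$. Its proof bounds the total variation distance for a single measurement, so it does not cover samples of size $n$. Indeed, other methods are known to tolerate a constant proportion of outliers (Hand, 2017; H. Zhang et al., 2016). The new point in Theorem 3 is that plain local search on the selected subsets suffices.

## 7 Conclusion

The least squares landscape of real Gaussian phase retrieval survives the deletion of any fraction below $1-\alpha_\star\approx0.117$ of the measurements, and no larger fraction. At rank $p$, the critical retained fraction decays as $\sqrt{12/(\pi ep)}$. We have not determined the threshold at a fixed rank $p\ge2$, the threshold for complex signals, or the best corruption proportion in Theorem 3.

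## References

- Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS* 6.
- Balan, R., Casazza, P., and Edidin, D. (2006). On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20.
- Barik, A., Krishna, A., and Tan, V. Y. F. (2024). A sample efficient alternating minimization-based algorithm for robust phase retrieval. arXiv:2409.04733.
- Bhatia, K., Jain, P., and Kar, P. (2015). Robust regression via hard thresholding. *NeurIPS*.
- Cai, J.-F., Huang, M., Li, D., and Wang, Y. (2022). Nearly optimal bounds for the global geometric landscape of phase retrieval. arXiv:2204.09416.
- Cheng, Y. and Ge, R. (2018). Non-convex matrix completion against a semi-random adversary. *COLT*.
- Freeman, D., Oikhberg, T., Pineau, B., and Taylor, M. A. (2024). Stable phase retrieval in function spaces. *Math. Ann.* 390.
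- Gao, X. and Cheng, Y. (2023). Robust matrix sensing in the semi-random model. *NeurIPS*.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18.
- Hand, P. (2017). PhaseLift is robust to a constant fraction of arbitrary errors. *Appl. Comput. Harmon. Anal.* 42.
- Huang, G., Li, S., and Xu, H. (2023). Adversarial phase retrieval via nonlinear least absolute deviation. arXiv:2312.06190.
- Liu, K., Wang, Z., and Wu, L. (2023). The local landscape of phase retrieval under limited samples. arXiv:2311.15221.
- McRae, A. D. (2025). Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636.
- Nesterov, Y. and Polyak, B. (2006). Cubic regularization of Newton method and its global performance. *Math. Program.* 108.
- Sun, J., Qu, Q., and Wright, J. (2018). A geometric analysis of phase retrieval. *Found. Comput. Math.* 18.
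- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhang, H., Chi, Y., and Liang, Y. (2016). Provable non-convex phase retrieval with outliers: median truncated Wirtinger flow. *ICML*.
- Zhang, R. Y., Sojoudi, S., and Lavaei, J. (2019). Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. *JMLR* 20.

## Appendix A: Proof Of Theorem 1

The regularity properties (R1)–(R4) and Lemma 5 used below are stated and proved in Appendix B.

### A.1 Proof Of Lemma 1

Since $3m_2\ge m_0>0$, we may rescale $\mu$ so that $m_2=1$. Take $\ell=\sqrt{m_0}$. Cauchy–Schwarz gives $1\le m_0m_4\le\ell^2$, and the determinant condition gives $2m_1^2\le3-\ell^2$. Hence $1\le\ell\le\sqrt3$.

Expanding,
$$N:=\int u^2v^2d\mu=\ell^2-2\ell+\ell^2m_4\le2\ell(\ell-1),$$
and the integrals of $u^4$ and $v^4$ are $N+8\ell\pm4\sqrt\ell(1+\ell)m_1$. Their product is at least
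$$(N+8\ell)^2-8\ell(1+\ell)^2(3-\ell^2)=N^2+16\ell N+8\ell(\ell-1)(\ell+3)(\ell^2+1).$$
If $N=0$, then (2) is trivial. Otherwise $\ell>1$, and the upper bound on $N$ gives
$$\frac{\int u^4d\mu\int v^4d\mu}{N^2}\ge1+\frac8{\ell-1}+2\Big(1+\frac3\ell\Big)\Big(\ell+1+\frac2{\ell-1}\Big).$$
The second term and both bracketed factors decrease on $(1,\sqrt3]$. At $\ell=\sqrt3$, the right side equals $21+12\sqrt3=K^2$. ∎

### A.2 Proof Of Lemma 2

Inequality (2) is unchanged when $u$ and $v$ are rescaled separately, so assume that they have equal Euclidean norms. Then $(u+v)/2$ and $(u-v)/2$ are orthogonal, and
$$2Ku^2v^2-u^4-v^4=4(1+\sqrt3)\,Q\Big(\frac{u+v}2,\frac{u-v}2\Big).$$
By the AM–GM inequality, it suffices to show that the right side has a positive integral. This is clear if one argument is the zero form. Otherwise, after a common rescaling and an orthogonal change of coordinates, the function to consider is $Q_s=Q(sg,z/s)$ for some $s>0$.

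Under $\mathcal N_2$, the variables $m=|gz|$ and $y=\log|g/z|$ have joint density $\pi^{-1}e^{-m\cosh y}$. In these variables,
$$Q_s=2m^2\big(\cosh(2y+4\log s)-\sqrt3\big).$$
For fixed $m$ and $t$, the set $\{y:Q_s\le t\}$ is a possibly empty interval centered at $-2\log s$, whose length does not depend on $s$. The density is even in $y$ and decreases in $|y|$. The interval therefore has the largest probability when it is centered at $0$, which is the one-dimensional case of Anderson (1955). Thus $Q_s$ stochastically dominates $Q$.

Writing $|\mu|$ for the total mass, we conclude that
$$\int Q_s\,d\mu\ge t_\star|\mu|-\mathbb E(t_\star-Q_s)_+\ge t_\star|\mu|-\mathbb E(t_\star-Q)_+=t_\star(|\mu|-\alpha_\star)>0.\qquad∎$$

### A.3 Proof Of Theorem 1(a)

By Lemma 4, it suffices to treat $\delta$-regular designs for a small $\delta=\delta(\alpha)\le\alpha/4$. Choose $\tau>0$ with $\mathbb P[|g|\le\tau]=\alpha/4$. For unit vectors $w,w'$, the event $\langle x,w\rangle^2\langle x,w'\rangle^2\le\tau^4$ has Gaussian probability at most $\alpha/2$. Hence (R1) gives
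$$P_U[\langle x,w\rangle^2\langle x,w'\rangle^2]\ge c_0:=\alpha\tau^4/4.\tag{4}$$

**Strong convexity near the signal.** Let $\|\theta-\theta^*\|\le\rho<1$, and let $S$ be the set of indices at which $|a-b|>|b|/6$. At such an index, either $|b|\le6\sqrt\rho$ or $|a-b|>\sqrt\rho$. By (R1), $|S|/n\le C\sqrt\rho+2\delta$.

Outside $S$ we have $3a^2-b^2\ge b^2$, and everywhere $3a^2-b^2\ge-b^2$. So (1), (4) and (R4) give
$$\nabla^2F(\theta)\succeq P_U[b^2xx^\top]-2P_S[b^2xx^\top]-E\succeq\tfrac{c_0}2I,\tag{5}$$
provided that $\rho$, $\delta$ and $\|E\|$ are small in terms of $\alpha$. Fix such a $\rho$.

**Localization.** We claim that, for small enough $\delta$ and $\|E\|\le\delta$, every $\delta$-second-order point of $F$ satisfies $\operatorname{dist}(\theta,\theta^*)\le\rho$. Otherwise there is a sequence of counterexamples, with $d$ and $n$ allowed to vary, along which $\delta\to0$.

Put $m_j=P_U[a^jb^{4-j}]$. Testing the gradient against $\theta$ gives
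$$|m_4-m_2|\le\delta(\|\theta\|+\|\theta\|^2).$$
Also $m_2\le\sqrt{m_0m_4}$, $m_0\le\sqrt{106}$ by (R2), and $c_0\|\theta\|^4\le m_4$ by (4). Therefore $m_4$ and $\|\theta\|$ are bounded, and $m_4-m_2\to0$. Testing the gradient against $\theta^*$ gives $m_3-m_1\to0$. Testing the Hessian on combinations of $\theta$ and $\theta^*$ gives
$$\begin{pmatrix}3m_4-m_2&3m_3-m_1\\3m_3-m_1&3m_2-m_0\end{pmatrix}\succeq-o(1)I.\tag{6}$$

Write $\theta=\sigma_1w+\sigma_2\theta^*$ with a unit vector $w\perp\theta^*$. By Lemma 5, we may pass to a subsequence along which $(\sigma_1,\sigma_2)\to(\bar\sigma_1,\bar\sigma_2)$ and the retained empirical measure of $(\langle x,w\rangle,b)$ converges weakly. The limit $\mu\le\mathcal N_2$ has mass at least $\alpha$. Let $\bar a=\bar\sigma_1g+\bar\sigma_2z$ and $\bar b=z$, with moments $\bar m_j$ under $\mu$.

For $j\le3$,
$$|a^jb^{4-j}|^{8/7}=(a^4)^{2j/7}(b^8)^{(4-j)/7}\le1+a^4+b^8.$$
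This gives uniform integrability, so $m_j\to\bar m_j$ for $j\le3$. Lower semicontinuity gives $\bar m_4\le\lim m_4=\bar m_2$. Together with (6), these facts verify the hypotheses of Lemma 1.

Lemma 2 now forces $\bar b=\pm\sqrt\ell\,\bar a$, and $\bar m_3=\bar m_1$ forces $\ell=1$. Hence $\operatorname{dist}(\theta,\theta^*)\to0$, a contradiction.

**Conclusion.** The function $F$ is even, and it is coercive by (4), so it has a pair of global minimizers. All its second-order points lie in the two balls of radius $\rho$ around $\pm\theta^*$, and by (5) each ball contains at most one. For a $\gamma$-second-order point in the ball around $\theta^*$,
$$\tfrac{c_0}2\|\theta-\theta^*\|\le\|\nabla F(\theta)-\nabla F(\theta^*)\|\le\gamma+\|E\theta^*\|.\qquad∎$$

### A.4 Proof Of Lemma 3

Constants here may depend on $p,W,s,\alpha$, but not on $d$ or $n$. By symmetry and the first condition in (3), $\mathbb E_W[(A-B)gg^\top]=0$. Together with parity in the other coordinates, this gives $\mathbb E\nabla f_U(\Theta_0)=0$.

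Let $T=\{D:\Theta_0^\top D\text{ is symmetric}\}$. Write $D\in T$ as $[w_1,\dots,w_p]M+\theta^*v^\top+D_\perp$, where $M$ is symmetric and the columns of $D_\perp$ are orthogonal to $w_1,\dots,w_p,\theta^*$. The cross terms in (1) vanish in expectation by parity, leaving
$$\mathbb E\nabla^2f_U(\Theta_0)[D,D]=2s^2\mathbb E_W(g^\top Mg)^2+\|v\|^2\,\mathbb E_W\big[(1+\tfrac2p)AB-B^2\big]+\|D_\perp\|_F^2\,\mathbb E_W\big[(1+\tfrac2p)A-B\big].$$
Since $W$ has positive measure, (3) shows that this is at least $3c_1\|D\|_F^2$ for some $c_1>0$.

The set $W$ is bounded. For $\|D\|_F=1$, the summands in (1) at $\Theta_0$, including the indicator of $W$, are therefore independent with bounded subexponential norms. Fix $\delta>0$, and apply Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^{d\times p}$. For $n\ge C(\delta)d$, with probability $1-Ce^{-cn}$, the value, gradient and Hessian at $\Theta_0$ are within $\delta$ of their expectations, and $|U|\ge\alpha n$.

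Now replace $\Theta_0$ by $\Theta_0+D'$, where $\|D'\|_F\le\rho$. The map $a\mapsto\|a\|^2\|h\|^2+2(a\cdot h)^2$ is convex and nonnegative. For $i\in U$, its value and gradient at $\Theta_0^\top x_i$ are $O(\|h\|^2)$. Each Hessian summand therefore decreases by at most $C\|h\|^2\min(\|D'^\top x_i\|,1)$. By (R3), the total decrease is at most $C(d/n+\rho)\|D\|_F^2$.

Fix $\rho$ small, and then take $\delta$ and $d/n$ small. The function $D'\mapsto f_U(\Theta_0+D')$ is then $c_1$-strongly convex on the ball of radius $\rho$ in $T$. Its minimizer $\tilde D$ satisfies $\|\tilde D\|_F\le\delta/c_1\le\rho/4$, and
$$f_U(\Theta_0+\tilde D)\ge\tfrac14\mathbb E_W(A-B)^2-2\delta>0.$$

Finally, let $\|\Theta-\Theta_0\|_F\le\rho$, and let $O$ be an orthogonal matrix minimizing $\|\Theta O-\Theta_0\|_F$. Then $\Theta O-\Theta_0$ belongs to $T$ and has norm at most $\rho$, while $f_U(\Theta O)=f_U(\Theta)$. Hence $\Theta_0+\tilde D$ is a local minimum in the full space. For $p=1$, we have $T=\mathbb R^d$. ∎

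### A.5 Proof Of Theorem 1(b)

Let $W=\{Q\le t,\ g^2+z^2\le R\}$. For $t$ slightly below $t_\star$ and $R$ large, $\mathcal N_2(W)>\alpha$ and $\mathbb E_WQ<0$. Put $M=\mathbb E_Wg^4=\mathbb E_Wz^4$ and $N=\mathbb E_Wg^2z^2$, so that $N\le M<\sqrt3N$.

With $s^2=N/M$, the conditions (3) read
$$s^4M=s^2N,\qquad3N^2>M^2,\qquad3s^2>1.$$
All three hold. Lemma 3 gives a strict spurious local minimum $\tilde\theta$ within $\rho/4$ of $sw$. Its distance from $\pm\theta^*$ is at least $\sqrt{1+s^2}-1/16>1$.

The expected gradient at $\sigma w$ is $(M\sigma^3-N\sigma)w$. Concentration of the two vectors $P_U[\langle x,w\rangle^3x]$ and $P_U[\langle x,w\rangle b^2x]$, as in A.4, makes the gradient error at most $\delta$ for all $\sigma\in[1/4,4]$. Solutions of $\dot\sigma=N\sigma-M\sigma^3$ stay in this interval and come within $\rho/4$ of $s$ by a fixed time.

By (R3), $\nabla^2f_U\succeq-P_U[b^2xx^\top]\succeq-CI$ everywhere. Along gradient flow, it follows that
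$$\tfrac d{dt}\|\theta-\sigma w\|\le C\|\theta-\sigma w\|+\delta.$$
For small $c$ and $\delta$, Gronwall's inequality brings the flow within $\rho/3$ of $sw$. It is then in the ball of radius $7\rho/12$ around $\tilde\theta$. The loss is strongly convex on this ball, so the flow converges to $\tilde\theta$. ∎

## Appendix B: Auxiliary Lemmas

For $\omega\in\mathbb R^n$, write $\|\omega\|_q=(\frac1n\sum_i|\omega_i|^q)^{1/q}$. Let $L=1+\max_ib(x_i)^2$. For fixed $p$, call a design *$\delta$-regular* if it has the following properties, where $C_0$ is a suitable absolute constant.

- **(R1)** For every $V\in\mathbb R^{d\times(p+1)}$ and every polynomial $q$ of degree at most four, the empirical and Gaussian probabilities of $\{q(V^\top x)>0\}$ differ by at most $\delta$.
- **(R2)** $P_n[b^8]\le106$ and $dL/n\le\delta$.
- **(R3)** For all $\omega\in\mathbb R^n$, $\ \|P_n[\omega xx^\top]\|\le C_0\big(\frac dn\|\omega\|_\infty+\|\omega\|_{3/2}\big)$.

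By Hölder's inequality, these imply:

- **(R4)** If $\|\omega\|_\infty\le9L$ and $\omega$ is supported on $S$, then $\|P_n[\omega xx^\top]\|\le C\big(\delta+(|S|/n)^{1/6}\|\omega\|_2\big)$.

**Lemma 4.** *Property (R3) holds with probability at least $1-1/n$. If $n\ge Cd\log d$ with $C=C(p,\delta)$, the design is $\delta$-regular with probability at least $1-C/n$.*

*Proof.* Each set in (R1) is defined by one polynomial inequality of degree at most five in $O_p(d)$ real parameters. Such a class has VC dimension $O_p(d)$ (Goldberg and Jerrum, 1995). Its expected uniform deviation is therefore $O_p(\sqrt{d/n})$ (Vershynin, 2018, Theorem 8.3.23), and the bounded differences inequality gives (R1).

Chebyshev's inequality and $\mathbb Eb^8=105$ give the first part of (R2). The second follows because $L\le1+4\log n$ with probability at least $1-2/n$.

An $s\times d$ standard Gaussian matrix has norm greater than $\sqrt d+\sqrt s+t$ with probability at most $e^{-t^2/2}$. Take $t^2=6s\log(en/s)$ and a union bound over all subsets. With failure probability at most $\sum_s(en/s)^{-2s}\le1/n$, every $S\subseteq[n]$ satisfies
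$$\|P_S[xx^\top]\|\le C\Big(\frac dn+\frac{|S|}n\log\frac{en}{|S|}\Big).$$
Apply this to $S_t=\{i:|\omega_i|>t\}$, for which $|S_t|/n\le\min\{1,(\|\omega\|_{3/2}/t)^{3/2}\}$. Integrating over $0\le t\le\|\omega\|_\infty$ proves (R3). ∎

**Lemma 5.** *Consider a sequence of $\delta$-regular designs with $\delta\to0$, sets $U$ with $|U|\ge\alpha n$, and matrices $V$ with $p+1$ orthonormal columns. Place mass $1/n$ at $V^\top x_i$ for each $i\in U$. Along a subsequence, these measures converge weakly to some $\mu\le\mathcal N_{p+1}$ with mass at least $\alpha$.*

*Proof.* By (R1) for half-spaces and the Cramér–Wold theorem, the measures for $U=[n]$ converge to $\mathcal N_{p+1}$. They dominate the retained measures, which are therefore tight. Domination and total mass pass to a subsequential weak limit. ∎

## Appendix C: Proof Of Theorem 2

### C.1 A Gaussian Estimate

Let $m=\lfloor\sqrt p\rfloor$. For $(g,z)\in\mathbb R^p\times\mathbb R$, put
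$$Y=\frac1m\sum_{j\le m}g_j^2,\qquad X=\sum_{m<j<p}g_j^2.$$

**Lemma 6.** *Let $\lambda,\lambda_0\ge0$, and let $A\ge\lambda X$ be a quadratic form in $g$ such that $r=A-\lambda_0z^2$ is not identically zero. If $0\le\mu\le\mathcal N_{p+1}$ and*
$$\int(r^2-2\lambda\lambda_0Yz^2)\,d\mu\le0,\tag{7}$$
*then $|\mu|\le(1+o(1))\alpha_p$ as $p\to\infty$, uniformly in $A,\lambda,\lambda_0,\mu$.*

*Proof.* If $\lambda\lambda_0=0$, then $\mu=0$. Otherwise, rescale so that $\lambda_0=1$. For every $t>0$, (7) implies
$$|\mu|\le J(t):=\mathbb E\Big(1+\frac{2\lambda Yz^2-r^2}t\Big)_+.$$
Condition on $g$ and put $s=|z|-\sqrt A$, so that $r^2=s^2(|z|+\sqrt A)^2$.

*Small $\lambda p$.* The integrand is at most
$$1\{r^2\le2t\}+\frac{2\lambda Yz^2}t\,1\{r^2\le4\lambda Yz^2\}.$$
The first event implies $s^2\le2t/(\lambda X)$, and the second implies $s^2\le4\lambda Y$. The density of $|z|$ is bounded, and so is its product with $z^2$. Using $\mathbb EX^{-1/2}\le Cp^{-1/2}$ and $\mathbb EY^{3/2}\le C$, we obtain
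$$J(t)\le C\big(\sqrt{t/(\lambda p)}+\lambda^{3/2}/t\big).$$
The choice $t=\lambda(\lambda p)^{1/3}$ gives $J(t)\le C(\lambda p)^{1/6}p^{-1/2}$. This is at most $\alpha_p$ when $\lambda p\le c_2$, for a small absolute constant $c_2$.

*The case $\lambda p>c_2$.* Take $t=4\lambda$ and fix $\zeta\in(0,1/2)$. For large $p$, the event $\{Y\le1+\zeta,\ X\ge(1-\zeta)p\}$ fails with probability at most $2e^{-c\zeta^2m}$. The integrand is at most $1+Yz^2/2$, so failure contributes $o(p^{-1/2})$.

On this event, wherever the integrand is positive,
$$\frac{s^2}A\le\frac{4\lambda}{A^2}+\frac{2\lambda Y}A\le\frac4{\lambda X^2}+\frac{2Y}X\le\frac Cp.$$
For large $p$, such points satisfy $(1-\zeta)A\le z^2\le(1+\zeta)A$. The conditional expectation is therefore at most
$$\sqrt{\tfrac2\pi}\,e^{-(1-\zeta)A/2}\int_{\mathbb R}\Big(1+\tfrac{(1+\zeta)^2A}2-\tfrac{(1-\zeta)A}\lambda s^2\Big)_+ds
=\tfrac43\sqrt{\tfrac2\pi}\,e^{-(1-\zeta)A/2}\Big(1+\tfrac{(1+\zeta)^2A}2\Big)^{3/2}\sqrt{\tfrac\lambda{(1-\zeta)A}}.$$
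Now $\lambda/A\le1/((1-\zeta)p)$ and $\max_{y\ge0}(1+y)^{3/2}e^{-y}=(3/2)^{3/2}e^{-1/2}$. The last display is thus at most
$$(1+C\zeta)\,\tfrac43\sqrt{\tfrac2\pi}\,\big(\tfrac32\big)^{3/2}(ep)^{-1/2}=(1+C\zeta)\alpha_p.$$
Since $\zeta$ was arbitrary, the lemma follows. ∎

### C.2 Proof Of Theorem 2(a)

Let $\alpha=(1+\nu)\alpha_p$. Fix $p\ge64$ so large that the bound in Lemma 6 is below $\alpha$. It suffices to prove the claim for $\delta$-regular designs with small $\delta$. Suppose instead that there is a sequence of counterexamples with $\delta\to0$. Each has a second-order point $\Theta$ with $H=\Theta\Theta^\top-\theta^*\theta^{*\top}\ne0$.

**A curvature inequality.** We use test directions of the type in McRae (2025), namely $D=(\theta^*-\Theta u)v^\top$ with $u,v\in\mathbb R^p$ and $\|v\|=1$. Stationarity gives $P_U[ra_j\varphi]=0$ for every $j$ and every linear form $\varphi$. The polynomial $(b-u\cdot a)^2+r$ is a sum of products $a_j\varphi$, so $P_U[r(b-u\cdot a)^2]=-P_U[r^2]$. By (1),
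$$P_U[r^2]\le2P_U[(v\cdot a)^2(b-u\cdot a)^2].\tag{8}$$
The left side is positive by (R1) once $\delta<\alpha$. Hence $\Theta v\ne0$ and $\Theta u\ne\theta^*$ for all such $u,v$, and $[\Theta,\theta^*]$ has rank $p+1$.

**Adapted coordinates.** The matrix $H$ has exactly one negative eigenvalue $-\lambda_0$. Let $w_0$ be a corresponding unit eigenvector, and let $z=\langle x,w_0\rangle$. Then $r=A-\lambda_0z^2$, where $A$ is a nonnegative quadratic form in the other $p$ coordinates of the range of $H$.

Put $\beta=\langle\theta^*,w_0\rangle$, so that $\beta^2=\lambda_0+\|\Theta^\top w_0\|^2$. Choose $u=\Theta^\top w_0/\beta$, and let $\kappa=\|u\|<1$. The eigenvector equation gives $\theta^*-\Theta u=\lambda_0w_0/\beta$. Therefore
$$(b-u\cdot a)^2=(1-\kappa^2)\lambda_0z^2.\tag{9}$$

Multiply $\Theta$ on the right by an orthogonal matrix so that $u\cdot a=\kappa a_p$ and the first $p-1$ columns are orthogonal, with nondecreasing norms. These columns are also orthogonal to $w_0$. There are thus orthonormal coordinates $\bar x=(g_1,\dots,g_p,z)$ on the range of $H$ with $a_j=\sqrt{\lambda_j}\,g_j$ for $j<p$, where $\lambda_1\le\dots\le\lambda_{p-1}$. By (9),
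$$A=\sum_{j<p}\lambda_jg_j^2+\frac{(a_p-\kappa b)^2}{1-\kappa^2}.$$
With $\lambda=\lambda_m$, we have $A\ge\lambda X$ and $\lambda\le\|H\|$.

Both linear forms $a_p-\kappa b$ and $b-\kappa a_p$ have norm at most $\sqrt{(1-\kappa^2)\|H\|}$. The form $b$ has norm one, and
$$(1-\kappa^2)b=(b-\kappa a_p)+\kappa(a_p-\kappa b).$$
It follows that
$$1-\kappa^2\le4\|H\|.\tag{10}$$

**Passing to the limit.** Average (8) over the first $m$ coordinate vectors $v$. This gives $P_U[G]\le0$, where
$$G=r^2-\frac2m\sum_{j\le m}a_j^2\,(b-\kappa a_p)^2\ \ge\ r^2-2\lambda\lambda_0Yz^2.$$
We also have $G\ge-4\|H\|^2b^2z^2$. Indeed, if $\|a\|\ge2|b|$, then $G\ge(\frac9{16}-\frac9{2m})\|a\|^4\ge0$, because $m\ge8$. Otherwise $\frac2m\|a\|^2\le b^2$, and (9) and (10) apply.

For fixed $R$, these bounds together with (R1) and (R4) yield
$$\frac{P_U\big[(r^2-2\lambda\lambda_0Yz^2)1\{\|\bar x\|\le R\}\big]}{\|H\|^2}\le4P_n\big[b^2z^21\{\|\bar x\|>R\}\big]\le C\delta+C\big(\mathcal N_{p+1}(\|\bar x\|>R)+\delta\big)^{1/6}.$$

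Pass to a subsequence along which $A/\|H\|$, $\lambda/\|H\|$, $\lambda_0/\|H\|$ and the measures of Lemma 5 all converge. The limit of $r/\|H\|$ is nonzero, since its matrix has operator norm one. The limit measure gives no mass to spheres. We may therefore take the limit in the last display and then let $R\to\infty$. This gives (7) for a measure of mass at least $\alpha$, contradicting Lemma 6. ∎

### C.3 Proof Of Theorem 2(b)

Let $A_0=\|g\|^2/p$ and write $B=z^2=A_0(1+\xi)$. Set
$$\tau=(1-\nu/2)\sqrt{6/p},\qquad W=\{|A_0-1|\le p^{-1/3},\ |\xi|\le\tau\}.$$
Given $A_0$ in this range, the density of $\xi$ on $[-\tau,\tau]$ is
$$\sqrt{\frac{A_0}{2\pi(1+\xi)}}\,e^{-A_0(1+\xi)/2}=\sqrt{\frac{A_0}{2\pi}}\,e^{-A_0/2}\Big(1-\frac{1+A_0}2\xi+O(\xi^2)\Big).$$
Hence
$$\mathcal N_{p+1}(W)=(1+o(1))\frac{2\tau}{\sqrt{2\pi e}}=(1-\nu/2+o(1))\alpha_p.$$

Conditional on $A_0$ and $W$, the first two moments of $\xi$ are $-\tau^2/3+o(1/p)$ and $\tau^2/3+o(1/p)$, uniformly in $A_0$. Consequently, each of the ratios
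$$\frac{\mathbb E_WA_0B}{\mathbb E_WA_0^2},\qquad\frac{\mathbb E_WB^2}{\mathbb E_WA_0^2},\qquad\frac{\mathbb E_WB}{\mathbb E_WA_0}$$
equals $1-\tau^2/3+o(1/p)$.

Choose $s$ so that $ps^2$ equals the first ratio. This gives the equality in (3). After division by $\mathbb E_WA_0^2$ and $\mathbb E_WA_0$ respectively, the two inequalities in (3) have margins
$$2/p-\tau^2/3+o(1/p)\qquad\text{and}\qquad2/p+o(1/p).$$
Both are positive for large $p$, so Lemma 3 applies. ∎

## Appendix D: Proof Of Theorem 3

Work on a $\delta$-regular design, with $\delta$ a small absolute constant. Take $c$ small enough that $n-2k\ge\alpha n$ for $\alpha=(1+\alpha_\star)/2$. Up to an additive constant,
$$F_t(\theta)=f_{U^t}(\theta)-\tfrac12\theta^\top E\theta,\qquad E=P_n[\omega xx^\top],\qquad\omega=\eta1_{U^t}.$$

**Preprocessing.** Every response in $\tilde S$ lies in $[0,L]$. Otherwise, that response and all $k$ discarded responses would be corrupted. Hence $\|\omega\|_\infty\le L$.

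**Selection.** Assume inductively that $\Delta=\operatorname{dist}(\theta^t,\theta^*)\le1$, which holds at $t=1$. Change the sign of $\theta^t$ if necessary so that $\Delta=\|\theta^t-\theta^*\|$, and let $a$ and $r$ refer to $\theta^t$.

We use the usual exchange argument (Bhatia et al., 2015; Barik et al., 2024). The set $\tilde S$ contains at least $|U^t|$ clean indices. So the corrupted indices $i\in U^t$ can be matched injectively to clean indices $i'\in\tilde S\setminus U^t$. By the choice of $U^t$, we have $|y_i-a(x_i)^2|\le|r(x_{i'})|$, and thus $|\eta_i|\le|r(x_i)|+|r(x_{i'})|$. Together with $|\eta_i|\le L$, this gives
$$\|\omega\|_2\le2\|\min(|r|,L)\|_2.$$

Let $\psi=\min((a+b)^2,9L)$. At a sample point with $|a+b|\ge3\sqrt L$, we have $|a-b|\ge\sqrt L$. Hence $\min(r^2,L^2)\le\psi(a-b)^2$ at every sample point. By (R4),
$$\|\psi\|_2^2\le P_n[\psi(a+b)^2]\le C(\delta+\|\psi\|_2),$$
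so $\|\psi\|_2\le C$. A second application of (R4) gives
$$\|\omega\|_2^2\le4P_n[\psi(a-b)^2]\le C\Delta^2.\tag{11}$$

**Contraction.** Put $\vartheta=\delta+(k/n)^{1/6}$, and let $S$ be the support of $\eta$. By (R4), (11) and Cauchy–Schwarz,
$$\|E\|\le C\vartheta,\qquad\|E\theta^*\|\le\|\omega\|_2\,\|P_S[b^2xx^\top]\|^{1/2}\le C\sqrt\vartheta\,\Delta.$$
For small $\vartheta$, the deterministic argument of A.3 applies to $F_t$ and gives
$$\operatorname{dist}(\theta^{t+1},\theta^*)\le\Delta/2+C\gamma.$$
This is at most $1$ for small $\gamma$, which closes the induction.

If $\gamma=0$, the same argument shows that $\theta^{t+1}$ is a global minimizer of $F_t$. By (11), $\|\omega\|_2\to0$ as $t\to\infty$. Since $\omega$ takes only finitely many values, it is eventually zero. From then on $E=0$ and $\theta^{t+1}=\pm\theta^*$. ∎
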